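# MINIMAX VARIANCE ESTIMATION UNDER KNOWN HETEROSCEDASTICITY AND CORRELATION IN RANDOM-DESIGN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that the error covariance in a nonparametric regression is known up to a scale factor $\sigma^2$. We determine the minimax rate for $\sigma^2$, up to constants, for every known variance profile and every known covariance matrix in run order, provided that the profile and the eigenvalues are bounded away from zero and infinity. The design is random, with a known density that is bounded in the same way. The mean lies in a Hölder–Zygmund ball of any order $\alpha>0$ in any dimension $d$. The rate solves one explicit equation, and it can be far faster than the homoscedastic rate. For $d\ge2$ and $\alpha<d/4$, one jump in the profile changes the exponent from $4\alpha/(d+4\alpha)$ to the larger of that number and $\alpha(d+1)/\{d(2\alpha+1)\}$, which exceeds $\alpha/(2\alpha+1)$ in every dimension. A fixed nonzero first-order autocorrelation gives the parametric rate for all $\alpha$ and $d$. No nonnegative quadratic form, and hence no difference-based estimator, achieves these gains. We also find the rate when the variance has an unknown additive component of smoothness at most $2\alpha$, and give applications to repeated measurements and the partially linear model.

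**Key words and phrases:** Correlated errors, difference-based estimator, heteroscedasticity, minimax rate, nonparametric regression, variance estimation, wavelets.

## 1. Introduction

We study the regression model
$$Y_i=f(X_i)+\varepsilon_i,\quad i=1,\ldots,n,\qquad \mathrm{Cov}(\boldsymbol\varepsilon\mid X_1,\ldots,X_n)=\sigma^2\Sigma, \tag{1.1}$$
in which the design points lie in $[0,1]^d$, the mean function $f$ is unknown with smoothness $\alpha$, and $\Sigma$ is known. The target is $\sigma^2$. A known $\Sigma\neq I$ arises, for example, when the responses are averages of different numbers of measurements.

For $\Sigma=I$, the standard estimators average squared differences of neighbouring responses (Rice (1984), Gasser, Sroka, and Jennen-Steinmetz (1986), Hall, Kay, and Titterington (1990)). Zhou, Cheng, Wang, and Tong (2015) extended them to a general known $\Sigma$ and optimized the difference sequence. That work leaves open how well $\sigma^2$ can be estimated for a given $\Sigma$, and whether differences are the right tool. Its authors also called for methods that need less information about $\Sigma$.

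Minimax theory for a constant variance has concentrated on $\Sigma=I$. On a grid, the root mean squared error is of order $n^{-1/2}\vee n^{-2\alpha/d}$ (Wang, Brown, Cai, and Levine (2008), Cai, Levine, and Wang (2009)). Under a random design the benchmark is
$$r_n=n^{-1/2}\vee n^{-4\alpha/(d+4\alpha)}. \tag{1.2}$$
Robins, Li, Tchetgen Tchetgen, and van der Vaart (2008) attained it for a sufficiently smooth design density, and Shen, Gao, Witten, and Han (2020) proved it minimax in one dimension. For an unknown rough density and $1<\alpha<d/4$, Aronow and Lopatto (2026) showed that the exponent falls to $2(\alpha+1)/(d+4)$; see also Dobriban, Mukherjee, Robins, and Wang (2026). In all these results the parametric rate requires $\alpha\ge d/4$, and the exponent tends to zero as $d$ grows.

One might expect a known, well-conditioned $\Sigma$ to affect only the constant. We show that under a random design with known density it affects the rate, and we determine how. A rough mean acts like additional noise, but it cannot imitate every pattern of variances and correlations. Whatever it cannot imitate carries information about $\sigma^2$. Theorems 1 and 2 measure this information for each individual variance profile and run-order covariance matrix that is bounded above and below. The upper and lower bounds match with no logarithmic loss. To our knowledge, both the general formula and the faster rates in Corollary 1 are new.

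Several ingredients have precedents. Heteroscedasticity is used as a source of identification by Rigobon (2003) and Lewbel (2012), and jump estimation in one dimension is treated by Müller (1992). Our estimators use the $U$-statistic corrections of Bickel and Ritov (1988) and Robins et al. (2008), and one of them is a variance components estimator in the style of Rao (1971). The lower bound uses moment matching as in Wang et al. (2008) and Shen et al. (2020), and a squared partition of unity as in Aronow and Lopatto (2026). The main new step is to write each wavelet of the profile as the product of a fine and a coarse oscillation of the mean, with a coarse scale chosen for that wavelet. This resembles the paraproduct of Bony (1981).

Section 2 states the results for uncorrelated errors, correlated errors, and a partly known covariance. Section 3 contains the two applications, Section 4 discusses limitations, and Section 5 gives the proofs.

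## 2. Main Results

Fix $d\ge1$, $\alpha>0$ and $M\ge3$. For a function $g$ on $[0,1]^d$, put
$$\|g\|_\alpha=\|g\|_\infty+\sup_Q\,\mathrm{side}(Q)^{-\alpha}\inf_q\sup_{x\in Q}|g(x)-q(x)|,$$
where $Q$ ranges over subcubes and $q$ over polynomials of degree at most $\lfloor\alpha\rfloor$. For noninteger $\alpha$ this is equivalent to the Hölder norm. For integer $\alpha$ it is the Zygmund norm, so the class for $\alpha=1$ is slightly larger than the Lipschitz class.

**Assumption 1:** The $X_i$ are independent with a known density $p$, and $1/M\le p\le M$.

**Assumption 2:** $\|f\|_\alpha\le M$ and $0\le\sigma^2\le M$.

**Assumption 3:** $\boldsymbol\varepsilon=\sigma DR^{1/2}\boldsymbol\xi$ with $D=\mathrm{diag}\{c(X_i)^{1/2}\}$. The *variance profile* $c$ is a known measurable function with $1/M\le c\le M$. The symmetric matrix $R$ is known and nonrandom, with eigenvalues in $[1/M,M]$. Given the design, the $\xi_i$ are independent with mean zero, variance one, and fourth moment at most $M$.

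Thus $\Sigma=DRD$. For given $(p,c,R)$, which may depend on $n$, let
$$\mathcal R_n=\inf_{\hat\sigma^2}\sup\,\{E(\hat\sigma^2-\sigma^2)^2\}^{1/2},$$
with the supremum over $f$, $\sigma^2$ and the law of $\boldsymbol\xi$. We write $\|\cdot\|$ for $L^2$ and Euclidean norms, and $\|\cdot\|_F$ for the Frobenius norm.

Fix an integer $r\ge2\alpha+1$. We use the tensor product wavelets of Cohen, Daubechies, and Vial (1993), of sufficiently high order. The wavelets $\psi_\lambda$ have levels $j=j(\lambda)\ge j_0$, and together with finitely many scaling functions they form an orthonormal basis of $L^2[0,1]^d$. They have the following properties.

- (W1) The support of $\psi_\lambda$ lies in a subcube of side comparable to $2^{-j}$. At each level these subcubes have bounded overlap.
- (W2) $\|\partial^\nu\psi_\lambda\|_\infty\lesssim2^{j(d/2+|\nu|)}$ for $|\nu|\le r$.
- (W3) $\psi_\lambda$ is orthogonal to polynomials of degree at most $r$.
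- (W4) The projection $\Pi_j$ that removes all wavelets of level at least $j$ satisfies $\|\partial^\nu\Pi_jg\|_\infty\lesssim2^{j|\nu|}\|g\|_\infty$ for $|\nu|\le r$.

Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d$, $M$, the smoothness indices and the basis. The sample size exceeds a threshold with the same dependence.

### 2.1. Uncorrelated errors

Let $R=I$, so that $\mathrm{var}(Y_i\mid X_i)=\sigma^2c(X_i)$. Put $\theta_\lambda=\int c\psi_\lambda$ and $c_\lambda=2^{jd/2}|\theta_\lambda|$, and note that $c_\lambda\lesssim1$. For $\delta>0$ define
$$I_0(\delta)=\min\{n\delta^2,\ n^2\delta^{2+d/(2\alpha)}\},\qquad I_\lambda(\delta)=\min\{n\delta^2\theta_\lambda^2,\ n^2(\delta c_\lambda)^{2+d/\alpha}\}. \tag{2.1}$$
The equation $I_0(\delta)=1$ has the solution $r_n$.

To interpret $I_\lambda$, suppose that $\theta_\lambda\ne0$ and set
$$P_\lambda=2^{-j}(\delta c_\lambda)^{-1/\alpha},\qquad t_\lambda=\max\{1/n,\ P_\lambda^d/n^2\},\qquad\text{so that}\quad I_\lambda(\delta)=\delta^2\theta_\lambda^2/t_\lambda. \tag{2.2}$$
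Changing $\sigma^2$ by $\delta$ changes the variance by an oscillation of frequency $2^j$ and height $\delta c_\lambda=2^{-j\alpha}P_\lambda^{-\alpha}$. The square of the mean can reproduce it as the product of oscillations of frequencies $2^j$ and $P_\lambda$. The second factor can be detected only through pairs of design points within distance $1/P_\lambda$, and there are about $n^2P_\lambda^{-d}$ such pairs.

Our estimators have the form
$$\hat\sigma^2(w,W)=\frac1n\sum_{i}\frac{w(X_i)Y_i^2}{p(X_i)}-\frac1{n(n-1)}\sum_{i\ne l}\frac{W(X_i,X_l)Y_iY_l}{p(X_i)p(X_l)},\qquad\int wc=1. \tag{2.3}$$
The function $w$ can take negative values. The principal choice is
$$w=\sum_{\lambda\in\mathcal F}w_\lambda\psi_\lambda,\qquad w_\lambda=\frac{\theta_\lambda/t_\lambda}{\sum_{\mu\in\mathcal F}\theta_\mu^2/t_\mu},\qquad W(x,y)=2\sum_{\lambda\in\mathcal F}w_\lambda\psi_\lambda(x)K_{Q_\lambda}(x,y). \tag{2.4}$$
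Here $\mathcal F$ is a finite set of indices with $P_\lambda\le2^j$, and $Q_\lambda$ is a cube of side about $1/(P_\lambda\vee1)$ containing the support of $\psi_\lambda$. The kernel $K_Q$ is that of the $L^2(Q)$ projection onto polynomials of degree at most $\lfloor\alpha\rfloor$.

**Theorem 1.** *Under Assumptions 1–3 with $R=I$, we have $\mathcal R_n\asymp\delta_n$, where $\delta_n$ is the unique solution of*
$$I_0(\delta)+\sum_\lambda I_\lambda(\delta)=1.$$
*The upper bound is attained by an estimator of the form (2.3). The lower bound holds even when the errors are known to be normal.*

No regularity is required of $c$, and the constants are uniform in $c$. We always have $n^{-1/2}\lesssim\delta_n\le r_n$, so the interesting case is $\alpha<d/4$.

**Corollary 1.** *In Theorem 1, let $\alpha<d/4$ and let $c$ be fixed. The constants below may depend on $c$.*

*(i) Suppose that $c_\lambda\lesssim2^{-j\gamma}$ for some $\gamma>0$, as holds when $c$ is Hölder of order $\gamma\le r$. Put*
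$$\gamma_*=\frac{\alpha d(d-4\alpha)}{(d+4\alpha)(d-2\alpha)}.$$
*If $\gamma\ge\gamma_*$, then $\mathcal R_n\asymp r_n$. If $\gamma<\gamma_*$, and $\sum_{j(\lambda)=j}\theta_\lambda^2\gtrsim2^{-2j\gamma}$ at every level, then*
$$\mathcal R_n\asymp n^{-1/2+\gamma(d-2\alpha)/(2\alpha d)}.$$

*(ii) Let $d\ge2$, and let $G$ be a bounded open set whose boundary is Lipschitz and meets $(0,1)^d$. If $c$ takes one value on $G$ and a different value off $G$, then*
$$\mathcal R_n\asymp\min\big\{n^{-4\alpha/(d+4\alpha)},\ n^{-\alpha(d+1)/\{d(2\alpha+1)\}}\big\}.$$

*(iii) For every fixed $c$, $\sqrt n\,\mathcal R_n\to\infty$.*

In (ii) the second rate is the faster one exactly when $\alpha<d(d-3)/\{4(d-1)\}$. For $\alpha=1$ and $d=20$, the jump improves the rate from $n^{-1/6}$ to $n^{-7/20}$.

### 2.2. Correlated errors

For a general $R$, put $\tau=\mathrm{tr}(R)/n$ and $\Delta=\|R-\tau I\|_F$. Then $\Delta$ is the distance from $R$ to the multiples of the identity. Let $H=I-\mathbf1\mathbf1^T/n$, and define
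$$B=HRH-\frac{\mathrm{tr}(HRH)}{n-1}H,\qquad\tilde\sigma^2=\frac{\boldsymbol Y^TD^{-1}BD^{-1}\boldsymbol Y}{\|B\|_F^2}. \tag{2.5}$$
When $B\neq0$, this estimator is unbiased for every bounded $f$. It uses neither $p$ nor $\alpha$.

**Theorem 2.** *Under Assumptions 1–3, we have $\mathcal R_n\asymp\delta_n$, where $\delta_n$ is now the unique solution of*
$$I_0(\delta)+\delta^2\Delta^2+\sum_\lambda I_\lambda(\delta)=1. \tag{2.6}$$
*The upper bound is attained by $\tilde\sigma^2$ or by an estimator $\hat\sigma^2(w,W)/\tau$. The lower bound holds even when the errors are known to be normal.*

For constant $c$ this gives $\mathcal R_n\asymp\min\{r_n,1/\Delta\}$. For the autoregressive matrix $R=(\rho^{|i-l|})$ with a fixed $0<|\rho|<1$, we have $\Delta^2\ge2(n-1)\rho^2$. The rate is then $n^{-1/2}$ for all $\alpha$ and $d$. Among the covariances allowed by Assumption 3, white noise is a least favourable one.

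These gains are out of reach of the usual estimators.

**Proposition 1.** *Let $\alpha<d/4$ and let Assumptions 1–3 hold with normal errors. If $A$ is any nonnegative definite matrix depending on the design, then*
$$\sup_{f,\sigma^2}E(\boldsymbol Y^TA\boldsymbol Y-\sigma^2)^2\gtrsim r_n^2.$$

This covers every nonnegatively weighted sum of squared differences, of any order, with coefficients chosen from the design and $\Sigma$. In particular, it covers the estimators of Zhou et al. (2015). It also covers residual sums of squares from linear smoothers.

### 2.3. Partly known covariance

Now add to $\varepsilon_i$ the term $v(X_i)^{1/2}\xi_i'$, where $v\ge0$ is unknown and $\|v\|_\kappa\le M$. The vector $\boldsymbol\xi'$ satisfies the same conditions as $\boldsymbol\xi$ and is conditionally independent of it. The covariance becomes $\sigma^2\Sigma+\mathrm{diag}\{v(X_i)\}$, as in the area-level model of Fay and Herriot (1979). Let $\mathcal R_n'$ be the minimax error in this larger model, and put
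$$J(\delta)=\delta^2\Delta^2+\sum_{\lambda:\ \delta c_\lambda>2^{-j\kappa}}I_\lambda(\delta),\qquad\delta_n'=\sup\{\delta\in(0,1]:J(\delta)\le1\}.$$

**Theorem 3.** *Under Assumptions 1–3, if $0<\kappa\le2\alpha$, then $\mathcal R_n'\asymp\delta_n'$. In the setting of Corollary 1(ii), with constants depending on $c$,*
$$\mathcal R'_n\asymp\max\big\{n^{-\kappa/(2\kappa+1)},\ n^{-\alpha(d+1)/\{d(2\alpha+1)\}}\big\}.$$

The unknown component removes $I_0$, together with the wavelets of $c$ that it can absorb. It leaves the rest of the information intact.

## 3. Applications

### 3.1. Nonparametric regression with repeated measurements

Suppose that $m_i\le M$ measurements with independent and identically distributed errors of bounded kurtosis are made at $X_i$, and that only their average is recorded. The within-design-points estimator of Zhou et al. (2015) is then unavailable.

If the $m_i$ are fixed in advance, Theorem 2 applies with $c=1$ and $R=\mathrm{diag}(1/m_i)$. When $k\le n/2$ points are measured twice and the others once, $\Delta^2\asymp k$, and the rate is $\min\{r_n,k^{-1/2}\}$. Hence the averages alone give the accuracy $k^{-1/2}$ that the individual duplicates would have supplied.

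If instead $m_i=m(X_i)$ is determined by the covariate, Theorem 1 applies with $c=1/m$. Doubling the number of measurements on one side of a smooth boundary gives the rate in Corollary 1(ii).

### 3.2. Semiparametric partially linear model

Let a scalar regressor $U_i$ be observed, with
$$Y_i=\beta U_i+f(X_i)+\varepsilon_i,\qquad U_i=g(X_i)+\varepsilon_i'. \tag{3.1}$$
Suppose that $|\beta|\le M$ and $\|g\|_\alpha\le M$. Suppose also that $\boldsymbol\varepsilon'$ satisfies Assumption 3 with the same $c$ and $R$, has an unknown scale $\sigma_U^2\in[1/M,M]$, and is conditionally independent of $\boldsymbol\varepsilon$. The two errors share their covariance structure in this way when $U_i$ and $Y_i$ are averages over the same units.

**Corollary 2.** *Under these conditions and Assumptions 1–3, the minimax root mean squared error for $\beta$ is of order $\delta_n$, the solution of (2.6).*

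For white noise the rate is $r_n$, which is also the rate for the closely related expected conditional covariance (Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009)). Known heteroscedasticity or correlation therefore reduces the cost of adjusting for $X$ when estimating a regression coefficient as well.

## 4. Discussion

Equation (2.6) separates three sources of information on $\sigma^2$: close pairs of design points, structure in run order, and roughness of the variance profile. Nonnegative quadratic forms achieve no more than the first of them allows.

The results have definite limits. They concern rates, and the constants may grow with $d$. The estimators (2.3) use $\alpha$ and the design density, and we have not determined how much of the gain from $c$ survives when that density is unknown. We have not treated profiles or eigenvalues that approach zero or infinity, or correlations that depend on the covariates. For $\kappa>2\alpha$, Theorems 2 and 3 give lower and upper bounds by inclusion of models, but these need not match.

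## 5. Proofs

Put $N=n^{1/d}$ and $\ell=\lfloor\alpha\rfloor$. Theorem 1 is the case $R=I$ of Theorem 2. The left side of (2.6) is continuous, strictly increasing, and between $I_0(\delta)$ and $Cn\delta^2$. Hence $\delta_n$ is well defined and $n^{-1/2}\lesssim\delta_n\le r_n$.

We use three elementary facts. First, for $a_k\ge0$,
$$\sum_{k,l}2^{-d|k-l|/2}a_ka_l\lesssim\sum_ka_k^2. \tag{5.1}$$
Second, for any $s\in(0,2\alpha]$,
$$\|\partial^\nu g_j\|_\infty\le b\,2^{j(|\nu|-s)}\ \text{ for all }j\ge0,\ |\nu|\le\lfloor s\rfloor+1\quad\Longrightarrow\quad\Big\|\sum_jg_j\Big\|_s\lesssim b. \tag{5.2}$$
To see this on a cube of side $h$, replace the terms with $2^j\le1/h$ by their Taylor polynomials of degree $\lfloor s\rfloor$, and drop the others. Third, for a symmetric matrix $A$ depending on the design and $\boldsymbol f=(f(X_i))_i$,
$$E(\boldsymbol Y^TA\boldsymbol Y\mid X)=\boldsymbol f^TA\boldsymbol f+\sigma^2\mathrm{tr}(A\Sigma),\qquad\mathrm{var}(\boldsymbol Y^TA\boldsymbol Y\mid X)\lesssim\|A\boldsymbol f\|^2+\|A\|_F^2. \tag{5.3}$$
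The variance bound holds because $\boldsymbol\varepsilon$ is a bounded linear image of conditionally independent variables with bounded fourth moments.

**Lemma 1.** *Let $Wf(x)=\int W(x,y)f(y)\,dy$ and $W^*f(y)=\int W(x,y)f(x)\,dx$, and put $b=\int wf^2-\int f\,Wf$. If $\int wc=1$, then*
$$E\{\hat\sigma^2(w,W)/\tau-\sigma^2\}^2\lesssim b^2+\frac{\|w\|^2+\|Wf\|^2+\|W^*f\|^2}{n}+\frac{\|W\|^2}{n^2}.$$

*Proof.* Let $V$ be the sum of the last two terms. We may symmetrize $W$ and write the estimator as $\boldsymbol Y^TA\boldsymbol Y$. Summing squared entries gives $E\|A\|_F^2\lesssim V$. Given $X_i$, the $i$th entry of $A\boldsymbol f$ is a constant plus a sum of independent terms, and this gives $E\|A\boldsymbol f\|^2\lesssim V$. By the Hoeffding decomposition, $\boldsymbol f^TA\boldsymbol f$ has mean $b$ and variance $O(V)$.

It remains to treat $\mathrm{tr}(A\Sigma)$. Its diagonal part is $n^{-1}\sum_iR_{ii}(wc/p)(X_i)$, which has mean $\tau$ and variance $O(\|w\|^2/n)$. Its off-diagonal part is $\{n(n-1)\}^{-1}\sum_{i\ne l}R_{il}u(X_i,X_l)$ for a symmetric $u$ with $Eu^2\lesssim\|W\|^2$. By the Hoeffding decomposition, the second moment of this part is at most a constant times
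$$\frac{\|W\|^2}{n^4}\Big\{\Big(\sum_{i\ne l}R_{il}\Big)^2+\sum_i\Big(\sum_{l\ne i}R_{il}\Big)^2+\|R\|_F^2\Big\}\lesssim\frac{\|W\|^2}{n^2}.$$
Now apply (5.3). $\square$

**Proof of Theorem 2: upper bound.** Put $\delta=\delta_n$, and let $\mathcal G=\{\lambda:\theta_\lambda\ne0,\ P_\lambda\le2^j\}$. Outside $\mathcal G$ we have $\delta c_\lambda<2^{-2j\alpha}$. Level $j$ has $O(2^{jd})$ wavelets, so
$$\sum_{\lambda\notin\mathcal G}I_\lambda(\delta)\lesssim n^2\sum_j2^{jd}\min\{\delta,2^{-2j\alpha}\}^{2+d/\alpha}\lesssim n^2\delta^{2+d/(2\alpha)}.$$
The same sum is at most $n\delta^2\|c\|^2$, and is therefore $O\{I_0(\delta)\}$. Thus the largest of $I_0(\delta)$, $\delta^2\Delta^2$ and $\sum_{\mathcal G}I_\lambda(\delta)$ is bounded below by a positive constant. We treat the three cases in turn.

Write $f_Q=K_Qf$. By scaling, $|K_Q|\lesssim|Q|^{-1}$ on $Q\times Q$. Since $K_Q$ reproduces polynomials of degree $\ell$,
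$$\sup_Q|f-f_Q|\lesssim\mathrm{side}(Q)^\alpha. \tag{5.4}$$

*Case 1: $I_0(\delta)\gtrsim1$.* Then $\delta\gtrsim r_n$. Partition the unit cube into $K^d$ equal cubes, with $K=\lceil n^{2/(d+4\alpha)}\rceil$. Take the constant $w=1/\int c$ and $W=w\sum_QK_Q$. Then
$$b=w\sum_Q\int_Q(f-f_Q)^2\lesssim K^{-2\alpha},\qquad\|W\|^2\lesssim K^d,\qquad\|Wf\|=\|W^*f\|\lesssim1.$$
Lemma 1 gives an error $O(r_n)$.

*Case 2: $\delta\Delta\gtrsim1$.* The matrix $B$ in (2.5) satisfies $B\mathbf1=0$, $\mathrm{tr}B=0$ and $\mathrm{tr}(BR)=\|B\|_F^2$. It differs from $R$ minus a multiple of $I$ by a matrix of bounded rank and norm. Hence $\|B\|_F\ge\Delta-C\ge\Delta/2$ for large $n$.

The entries of $\boldsymbol z=D^{-1}\boldsymbol f$ are bounded, independent and identically distributed. Since $B\mathbf1=0$, they may be centred without changing $B\boldsymbol z$ or $\boldsymbol z^TB\boldsymbol z$. It follows that $E\boldsymbol z^TB\boldsymbol z=\mathrm{var}(z_1)\,\mathrm{tr}B=0$, and that $E(\boldsymbol z^TB\boldsymbol z)^2+E\|B\boldsymbol z\|^2\lesssim\|B\|_F^2$. By (5.3), $\tilde\sigma^2$ is unbiased with variance $O(\|B\|_F^{-2})=O(\delta^2)$.

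*Case 3: $\sum_{\mathcal G}I_\lambda(\delta)\gtrsim1$.* Choose a finite $\mathcal F\subset\mathcal G$ carrying at least half of this sum, and use (2.4). Then $w_\lambda\theta_\lambda\ge0$, and
$$\sum_{\mathcal F}w_\lambda\theta_\lambda=1,\qquad\sum_{\mathcal F}w_\lambda^2t_\lambda=\Big(\sum_{\mathcal F}\theta_\lambda^2/t_\lambda\Big)^{-1}\lesssim\delta^2. \tag{5.5}$$

We first specify the cubes. For each $k\ge0$, fix a family $\mathcal Q_k$ of subcubes with sides comparable to $2^{-k}$ and bounded overlap, such that every wavelet of level at least $k$ is supported in one of them. Enlarged dyadic cubes, shifted into $[0,1]^d$, will do. Let $k_\lambda$ be the least nonnegative integer with $2^{k_\lambda}\ge P_\lambda$. Then $k_\lambda\le j$, and we choose $Q_\lambda\in\mathcal Q_{k_\lambda}$ containing the support of $\psi_\lambda$.

For the bias, fix $\lambda$ and write $Q=Q_\lambda$. Let $Q'$ be the support cube in (W1). Both $f_Q^2$ and $(f_{Q'}-f_Q)^2$ are polynomials of degree at most $2\ell$ on the support of $\psi_\lambda$. By (W3),
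$$\int\psi_\lambda(f^2-2ff_Q)=\int\psi_\lambda\{(f-f_Q)^2-(f_{Q'}-f_Q)^2\}=\int\psi_\lambda(f-f_{Q'})(f+f_{Q'}-2f_Q).$$
By (5.4), the absolute value of this integral is at most a constant times
$$2^{-jd/2}2^{-j\alpha}2^{-k_\lambda\alpha}\le2^{-jd/2}\delta c_\lambda=\delta|\theta_\lambda|.$$
Multiplying by $|w_\lambda|$ and using (5.5) gives $|b|\lesssim\delta$.

For the variance, let $w_{k,Q}$ be the sum of $w_\lambda\psi_\lambda$ over the indices with $k_\lambda=k$ and $Q_\lambda=Q$. Put
$$s_k^2=\sum_Q\|w_{k,Q}\|^2=\sum_{k_\lambda=k}w_\lambda^2,\qquad G_k=\sum_Q|w_{k,Q}|.$$
Bounded overlap gives $\|G_k\|\lesssim s_k$. The part $W_k$ of $W$ with $k_\lambda=k$ satisfies
$$|W_k(x,y)|\lesssim G_k(x)\,2^{kd}\,1\{|x-y|\le C2^{-k}\}.$$
Hence $|\langle W_k,W_l\rangle|\lesssim2^{d\min(k,l)}s_ks_l$, and (5.1) gives $\|W\|^2\lesssim\sum_k2^{kd}s_k^2$. Moreover,
$$Wf=2wf-2\sum_{k,Q}w_{k,Q}(f-f_Q),\qquad W^*f=2\sum_{k,Q}K_Q\{w_{k,Q}(f-f_Q)\}.$$
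The second identity uses (W3) and the fact that $f_QK_Q(\cdot,y)$ is a polynomial of degree at most $2\ell$ on $Q$. By (5.4) and bounded overlap,
$$\|Wf\|+\|W^*f\|\lesssim\|w\|+\sum_k2^{-k\alpha}s_k\lesssim\|w\|.$$
Since $1/n+2^{k_\lambda d}/n^2\lesssim t_\lambda$, the variance terms in Lemma 1 are $O(\sum w_\lambda^2t_\lambda)=O(\delta^2)$. $\square$

**Proof of Theorem 2: lower bound.** Take normal errors, and compute $P_\lambda$ at $\delta_n$. Put $\delta=\eta\delta_n$, where $\eta\in(0,1/2)$ is a small constant chosen last. We compare $\sigma^2=1$ with $\sigma^2=1-\delta$, with a prior on $f$ in each case. It suffices to show that the two mixture laws of the data are within total variation distance $1/2$. Indeed, any estimator then has mean squared error at least $\delta^2/16$ under one of the two priors.

If $V_0$ and $V_1$ have eigenvalues bounded below by a positive constant, then
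$$\mathrm{TV}\{N(0,V_0),N(0,V_1)\}\lesssim\|V_1-V_0\|_F. \tag{5.6}$$
This follows by integrating the square root of the Fisher information $\frac12\mathrm{tr}[\{V_t^{-1}(V_1-V_0)\}^2]$ along the segment $V_t$ joining them.

If $I_0(\delta_n)=n\delta_n^2$, take $f=0$ under both hypotheses. Then (5.6) bounds the distance by $C\delta\sqrt n\le C\eta$. We may therefore assume that $\delta_n^{-1/(2\alpha)}>N$ and $n^2\delta_n^{2+d/(2\alpha)}\le1$.

*Step 1: decomposition of the profile.* Let $k_0$ be the least integer with $2^{k_0}\ge\delta_n^{-1/(2\alpha)}$, and consider the wavelets with $j\ge k_0$ and $\theta_\lambda\ne0$. Discard those with $P_\lambda<N$, and let $e$ be the sum of the discarded terms $\theta_\lambda\psi_\lambda$. For the others, now put $k_\lambda=\min\{k_0,\lfloor\log_2P_\lambda\rfloor\}$. Then
$$N/2\le2^{k_\lambda}\le2^j,\qquad\delta_nc_\lambda\le2^{-j\alpha}2^{-k_\lambda\alpha}. \tag{5.7}$$
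Let $h_k=\sum_{k_\lambda=k}\theta_\lambda\psi_\lambda$, and add $\Pi_{k_0}c$ to $h_{k_0}$. The series converge uniformly by (5.7), and $c=e+\sum_kh_k$ almost everywhere. Below, $k$ ranges over the integers with $N/2\le2^k\le2^{k_0}$.

A discarded wavelet has $I_\lambda(\delta_n)=n\delta_n^2\theta_\lambda^2$. A retained wavelet with $k_\lambda<k_0$ has $I_\lambda(\delta_n)\asymp n^2\delta_n^2\theta_\lambda^22^{-k_\lambda d}$. Also $\|h_{k_0}\|\le\|c\|$ and $n^2\delta_n^22^{-k_0d}\le1$. Thus (2.6) gives
$$\delta_n^2\Big(\Delta^2+n\|e\|^2+n^2\sum_k2^{-kd}\|h_k\|^2\Big)\lesssim1. \tag{5.8}$$

*Step 2: the priors.* Fix a smooth compactly supported $\zeta$ with $\sum_{a\in\mathbb Z^d}\zeta^2(x-a)=1$. Put $\zeta_{ka}(x)=\zeta(2^kx-a)$, keeping only the functions whose support meets the unit cube. Let $q$ be a large integer, fixed in Step 3. Let the variables $u_{ka},u'_{ka}$ be independent, with a common finitely supported law that has the first $q$ moments of $N(0,1)$. Gauss–Hermite quadrature supplies such a law. For $\rho\in\{0,1/2\}$, define
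$$f=\sqrt\eta\sum_{k,a}\zeta_{ka}\Big[2^{-k\alpha}u_{ka}+\tau\delta_n2^{k\alpha}h_k\big\{\rho u_{ka}+(1-\rho^2)^{1/2}u'_{ka}\big\}\Big]. \tag{5.9}$$
We pair $\rho=0$ with $\sigma^2=1$, and $\rho=1/2$ with $\sigma^2=1-\delta$.

To check Assumption 2, note that a sum over $a$ of bounded multiples of $\zeta_{ka}$ has derivatives of order $\nu$ bounded by $C2^{k|\nu|}$. We group the terms of (5.9) by level, as follows.

- The terms involving $2^{-k\alpha}u_{ka}$ are assigned to level $k$.
- The term involving $\Pi_{k_0}c$ is assigned to level $k_0$. Here we use (W4) and $\delta_n2^{k_0\alpha}\lesssim2^{-k_0\alpha}$.
- Each term involving $\theta_\lambda\psi_\lambda$ is assigned to level $j(\lambda)$. Here we use (W1), (W2) and (5.7), and the fact that each $\lambda$ occurs in only one $h_k$.

Each level then satisfies the hypothesis of (5.2) with $s=\alpha$ and $b=C_q\sqrt\eta$. So every realization has $\|f\|_\alpha\le M$ once $\eta$ is small.

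*Step 3: passage to normal priors.* The function $f$ is linear in the variables $u_{ka},u'_{ka}$. There are $O(2^{k_0d})=O(n^{d/(4\alpha)})$ of them. By (5.7) and (W4), the coefficient function of each is $O(N^{-\alpha})$, and it is supported in a cube of volume $O(1/n)$. Let $\boldsymbol a$ be the vector of its values at the design points. The number of design points in that cube is binomial with bounded mean, so $E\|\boldsymbol a\|^{q+1}\le C_qN^{-\alpha(q+1)}$.

Replace the variables one at a time by standard normal variables. Given $f$ and the design, $\boldsymbol Y$ has a normal density whose covariance is bounded below. The $(q+1)$th derivative of this density in the direction $\boldsymbol a$ has $L^1$ norm at most $C_q\|\boldsymbol a\|^{q+1}$. By Taylor's theorem and moment matching, each replacement changes the law of the data by at most $C_qN^{-\alpha(q+1)}$ in total variation. Fix $q$ with $\alpha(q+1)/d>d/(4\alpha)$. The total change is then $o(1)$, uniformly in $(p,c,R)$.

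*Step 4: comparison.* After the replacement, $\boldsymbol Y$ is centred normal given the design, with covariance $V_0$ or $V_1$. Both matrices dominate $\Sigma/2$. The covariance kernel of (5.9) at $\rho=1/2$ exceeds that at $\rho=0$ by
$$S(x,y)=\delta\tau\sum_k\frac{h_k(x)+h_k(y)}2\,\Gamma_k(x,y),\qquad\Gamma_k(x,y)=\sum_a\zeta_{ka}(x)\zeta_{ka}(y).$$
We have $\Gamma_k(x,x)=1$ and $|\Gamma_k(x,y)|\le1\{|x-y|\le C2^{-k}\}$. Therefore $S(x,x)=\delta\tau(c-e)(x)$. The inner product of the kernels $h_k(x)\Gamma_k(x,y)$ and $h_l(x)\Gamma_l(x,y)$ is $O(2^{-d\max(k,l)}\|h_k\|\|h_l\|)$. So (5.1) gives
$$\|S\|^2\lesssim\delta^2\sum_k2^{-kd}\|h_k\|^2.$$
Now
$$V_1-V_0=-\delta D(R-\tau I)D-\delta\tau\,\mathrm{diag}\{e(X_i)\}+\big(S(X_i,X_l)1\{i\ne l\}\big)_{i,l}.$$
By (5.8),
$$E\|V_1-V_0\|_F^2\lesssim\delta^2\Delta^2+n\delta^2\|e\|^2+n^2\|S\|^2\lesssim\eta^2.$$
The design has the same law under both hypotheses. By (5.6) and Step 3, the two mixtures are within $C\eta+o(1)$ in total variation. A small fixed $\eta$ completes the proof. $\square$

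**Proof of Corollary 1.** Let $\Psi(\delta)=\sum_\lambda I_\lambda(\delta)$. The ratios $\Psi(\delta)/\delta^2$ and $I_0(\delta)/\delta^2$ are nondecreasing. Hence $\Psi(\delta_*)\lesssim1$ implies $\delta_n\gtrsim\min\{r_n,\delta_*\}$, and $\Psi(\delta_*)\gtrsim1$ implies $\delta_n\lesssim\min\{r_n,\delta_*\}$.

(i) Suppose first that $\gamma\le\gamma_*$. Choose $j_*$ with $2^{j_*}\asymp n^{(d-2\alpha)/(2\alpha d)}$, and put $\delta_*=n^{-1/2}2^{j_*\gamma}$. The contribution of level $j$ to $\Psi(\delta_*)$ is at most a constant times
$$\min\big\{n\delta_*^22^{-2j\gamma},\ n^22^{jd}(\delta_*2^{-j\gamma})^{2+d/\alpha}\big\}.$$
Both entries are of order one at $j_*$. The first decreases geometrically in $j$. The second increases geometrically, because $\gamma_*<\alpha d/(d+2\alpha)$. Thus $\Psi(\delta_*)\lesssim1$.

At $\gamma=\gamma_*$ we have $\delta_*\asymp r_n$, which proves the claim for all $\gamma\ge\gamma_*$. Under the additional hypothesis, a fixed fraction of the wavelets at level $j_*$ have $c_\lambda\gtrsim2^{-j_*\gamma}$. Then $\Psi(\delta_*)\gtrsim1$ as well.

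(ii) By (W3), only wavelets whose support cube meets $\partial G$ contribute. There are $O(2^{j(d-1)})$ of them at level $j$, so that level has $\sum\theta_\lambda^2\lesssim2^{-j}$.

For a converse, write $\partial G$ locally as a Lipschitz graph in a direction $z$, with $|z|=1$. For a small fixed $\epsilon$, the points $x$ such that $x$ and $x+\epsilon2^{-j}z$ lie on opposite sides of the graph form a set of measure at least a constant times $\epsilon2^{-j}$. Between such a pair, $c$ changes by a fixed amount, while $\Pi_jc$ changes by $O(\epsilon)$ by (W4). Hence $\|c-\Pi_jc\|^2\gtrsim2^{-j}$.

For a large constant $L$, the levels beyond $j+L$ carry at most half of this lower bound. So the levels $j,\ldots,j+L$ contain at least a constant times $2^{j(d-1)}$ wavelets with $c_\lambda\gtrsim1$. For all large $j$ it follows that
$$T_j(\delta)\lesssim\Psi(\delta)\lesssim\sum_iT_i(\delta),\qquad T_j(\delta)=\min\{n\delta^22^{-j},\ n^2\delta^{2+d/\alpha}2^{j(d-1)}\}. \tag{5.10}$$
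Take $\delta_*=n^{-\alpha(d+1)/\{d(2\alpha+1)\}}$ and $2^{j_*}\asymp n\delta_*^2$, which tends to infinity. Both entries of $T_{j_*}(\delta_*)$ are of order one. Since $d\ge2$, the terms decay geometrically on both sides of $j_*$. Thus $\Psi(\delta_*)\asymp1$.

(iii) Fix $C$ and let $\delta=Cn^{-1/2}$. Since $\alpha<d/4$, we have $I_0(\delta)\to0$ and $I_\lambda(\delta)\to0$ for each $\lambda$. Also $I_\lambda(\delta)\le C^2\theta_\lambda^2$. By dominated convergence the whole sum tends to zero, so $\delta_n>Cn^{-1/2}$ eventually. $\square$

**Proof of Proposition 1.** Take $\sigma^2=1$ and $K=n^{2/(d+4\alpha)}$, so that $r_n=K^{-2\alpha}=K^{d/2}/n$. Let $e_0$ be the conditional mean squared error given the design when $f=0$. Let $e_1$ be its average over
$$f=a_0K^{-\alpha}\sum_a\pm\zeta(Kx-a),$$
with independent signs and a constant $a_0$ small enough for Assumption 2. Then $E(\boldsymbol f\boldsymbol f^T\mid X)=a_0^2r_n\Gamma$, where $\Gamma$ has unit diagonal and $E\|\Gamma-I\|_F^2\lesssim n^2K^{-d}=r_n^{-2}$. So $\|\Gamma-I\|_F\le C/r_n$ on an event of probability at least $1/2$. We have
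$$e_0\ge\{\mathrm{tr}(A\Sigma)-1\}^2+2M^{-4}\|A\|_F^2,\qquad e_1\ge\{\mathrm{tr}(A\Sigma)-1+a_0^2r_n\mathrm{tr}(A\Gamma)\}^2.$$
On that event, suppose that $e_0\le\eta^2r_n^2$ for a small constant $\eta$. Then $\mathrm{tr}(A\Sigma)\ge1/2$. Since $A$ is nonnegative definite, $\mathrm{tr}A\ge1/(2M^2)$. Therefore
$$\mathrm{tr}(A\Gamma)\ge\mathrm{tr}A-\|A\|_F\|\Gamma-I\|_F\ge1/(4M^2),$$
and $e_1\gtrsim r_n^2$. In either case $e_0+e_1\gtrsim r_n^2$ on the event. Taking expectations finishes the proof. $\square$

**Proof of Theorem 3.** Call $\lambda$ *active* at $\delta$ if $\delta c_\lambda>2^{-j\kappa}$. Since $\kappa\le2\alpha$, an active index has $P_\lambda<2^j$. The function $J$ is nondecreasing and left continuous, so $J(\delta_n')\le1$.

For the upper bound, we may assume that $\delta'_n$ is below a small constant, since otherwise the estimator $0$ suffices. Put $\delta=2\delta_n'$, so that $J(\delta)>1$. The new errors leave the variance bound in (5.3) valid, and add $\sum_iA_{ii}v(X_i)$ to the conditional mean.

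If $\delta^2\Delta^2\ge1/2$, then $\Delta$ is large and we use Case 2. The added term has mean zero because $\mathrm{tr}B=0$, and its variance is $O(\|B\|_F^{-2})$. Otherwise we use Case 3 with $\mathcal F$ consisting of active indices. The added term then has variance $O(\|w\|^2/n)$ and mean $\int wv$. By (W3),
$$\Big|\int\psi_\lambda v\Big|\lesssim2^{-j(d/2+\kappa)}\le\delta|\theta_\lambda|\quad\text{for active }\lambda,$$
so $|\int wv|\lesssim\delta$ by (5.5). In both cases the error is $O(\delta)$.

For the lower bound, replace $\delta_n$ by $\delta_n'$ and put $\delta=\eta\delta'_n$. Let $c^\circ$ be the sum of $\Pi_{j_0}c$ and the terms $\theta_\lambda\psi_\lambda$ that are inactive at $\delta_n'$. By (5.2), $\|\delta c^\circ\|_\kappa\lesssim\eta$. Take $v=1$ under the first hypothesis and $v=1+\delta\tau c^\circ$ under the second.

Apply Step 1 to the active wavelets of all levels, with $2^{k_0}\asymp n^{2/d}$ and without the term $\Pi_{k_0}c$. Then $c=c^\circ+e+\sum_kh_k$. Relation (5.7) holds because $P_\lambda<2^j$. Relation (5.8) holds because $J(\delta_n')\le1$ and $n^22^{-k_0d}\lesssim1$. Steps 2–4 now apply, with $O(n^2)$ variables and $\alpha(q+1)/d>2$. The change in $v$ cancels the contribution of $c^\circ$, so the formula for $V_1-V_0$ is unchanged. Hence $\mathcal R_n'\gtrsim\delta'_n$.

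For the jump, let $\delta_*$ be as in the proof of Corollary 1(ii), and let $\bar\delta=\max\{\delta_*,n^{-\kappa/(2\kappa+1)}\}$. We have $J\le\Psi$. Active indices have $2^j\gtrsim\delta^{-1/\kappa}$, so also $J(\delta)\lesssim n\delta^{2+1/\kappa}$. These two bounds give $\delta_n'\gtrsim\bar\delta$.

Conversely, take $2^j\asymp n\bar\delta^2$. Then $T_j(\bar\delta)\gtrsim1$ and $2^{-j\kappa}\lesssim\bar\delta$. For a large constant $C$, the wavelets giving the lower bound in (5.10) are active at $C\bar\delta$. Hence $J(C\bar\delta)>1$ and $\delta_n'\le C\bar\delta$. $\square$

**Proof of Corollary 2.** Each of $\boldsymbol U$, $\boldsymbol Y+\boldsymbol U$ and $\boldsymbol Y-\boldsymbol U$ satisfies Assumptions 1–3 with a larger $M$. Their scales are $\sigma_U^2$ and $s_\pm=(\beta\pm1)^2\sigma_U^2+\sigma^2$, and
$$\beta=\frac{s_+-s_-}{4\sigma_U^2}.$$
Estimate the three scales by Theorem 2, and truncate the estimate of $\sigma_U^2$ below at $1/M$. The resulting estimator of $\beta$ has error $O(\delta_n)$.

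For the lower bound, let $\boldsymbol Y^\circ$ follow (1.1) with normal errors, mean $f^\circ$ and scale $s\in[1/2,1]$. Generate an independent $\boldsymbol Z\sim N(0,\Sigma)$ given the design. Put $\boldsymbol Y=\boldsymbol Y^\circ$ and $\boldsymbol U=\boldsymbol Y^\circ+\boldsymbol Z$. These data follow (3.1) with
$$\beta=\frac{s}{1+s},\qquad g=f^\circ,\qquad f=(1-\beta)f^\circ,\qquad\sigma_U^2=1+s,\qquad\sigma^2=\beta.$$
The two error vectors are jointly normal with cross-covariance $\{(1-\beta)s-\beta\}\Sigma=0$, so they are independent. The map $s\mapsto\beta$ has a Lipschitz inverse on $[1/2,1]$. The lower bound of Theorem 2, which used only scales in this interval, therefore transfers to $\beta$. $\square$
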